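\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\title{Computation of the Fourier transform in linear time at fixed $\ell^1$--$\ell^\infty$ accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonequispaced fast Fourier transform (NFFT) evaluates an exponential sum of bandwidth $N$ with $J$ coefficients $c_j$ at $K$ nodes, with maximum error $\eps\|c\|_1$, in $\OO(N\log N+(J+K)\log(1/\eps))$ operations. We show that the factor $\log N$ is unnecessary. A deterministic algorithm meets the same error bound for every input in $\OO((N+J+K)\log(1/\eps))$ operations. For the discrete Fourier transform of length $N=2^n$ we obtain the cost $\OO(N\log(1/\eps))$ also in the Hausdorff--Young norms, for every fixed exponent $1\le p<2$. The algorithm branches on the data. Linear algorithms with bounded coefficients need order $N\log N$ operations even for $\eps=1/2$.

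We apply this to the Fourier transform of a function $f$ on $\R$, where $f$ and $\hat f$ lie in the Wiener amalgam space. If $f$ decays like $|x|^{-a}$ with $a>1$, or if a derivative of $f$ of order at least two is a finite measure, then the corresponding uniform error bounds of Potts and Tasche are attained, up to a factor $1+\eps$, with $\OO(1)$ operations per sample and per node. This determines the order of the deterministic complexity of computing $\hat f$ under polynomial decay of $f$ and $\hat f$. All operation counts refer to exact arithmetic, and the constants are large.

\smallskip
\noindent AMS \emph{Subject Classifications}: 65T50, 42A38, 65Y20, 68Q25
\end{abstract}

\section{Introduction}

We write $e(t):=\mathrm e^{-2\pi\mathrm i t}$. The Fourier transform
\[
\hat f(v)=\int_\R f(x)\,e(xv)\,\mathrm dx,\qquad v\in\R,
\]
maps integrable functions to bounded functions, so it is natural to compute it with a uniform error bound. Continuing work of M.~Ehler, K.~Gr\"ochenig, and A.~Klotz \cite{EGK}, D.~Potts and M.~Tasche \cite{PT} proved such bounds on $[-P/2,P/2]$ for the sampling polynomial
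\begin{equation}\label{eq:sPL}
s_{P,L}(v):=\frac1P\sum_{j\in[LP]}f\Big(\frac jP\Big)\,e\Big(\frac{jv}P\Big),\qquad L,P\in2\N,
\end{equation}
where $[N]:=\{j\in\Z:-N/2<j\le N/2\}$. They evaluate \eqref{eq:sPL} at $K$ nodes by the NFFT, which takes $\OO(LP\log(LP)+mK)$ operations for a window of width $m$.

In its general form, the NFFT receives coefficients $c_1,\dots,c_J\in\C$ and real numbers $|x_j|\le N$, $|t_k|\le\frac12$. It returns values $y_k$ with
\begin{equation}\label{eq:nfft}
\max_{1\le k\le K}\Big|y_k-\sum_{j=1}^Jc_j\,e(x_jt_k)\Big|\le\eps\,\|c\|_1
\end{equation}
in $\OO(N\log N+(J+K)\log(1/\eps))$ operations, see \cite{DR,Bey,St}. In both operation counts, the logarithm of the problem size comes from one fast Fourier transform (FFT). This step is carried out exactly, although only an approximation is requested. Two questions arise.
\begin{enumerate}
\item Can \eqref{eq:nfft} be achieved, for all inputs, at a cost per point which depends only on $\eps$?
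\item Can $\hat f$ be computed up to the discretization error of \eqref{eq:sPL} at a cost proportional to the number of samples and nodes? This error is typically a negative power of $LP$, so a positive answer to the first question is not yet enough.
\end{enumerate}
Our results are the following.
\begin{enumerate}[label=(C\arabic*)]
\item The discrete Fourier transform (DFT) of any $c\in\C^N$, $N=2^n$, can be computed deterministically with maximum error $\eps\|c\|_1$ in $\OO(N\log(1/\eps))$ operations. The same holds in the Hausdorff--Young norms for each fixed $1\le p<2$ (Theorem~\ref{thm:main}). The main step is a sublinear algorithm for bounded vectors of intermediate sparsity (Theorem~\ref{thm:sparse}).
\item The bound \eqref{eq:nfft} can be achieved in $\OO((N+J+K)\log(1/\eps))$ operations (Theorem~\ref{thm:nfft}). This includes the DFT of arbitrary length.
\item Let $f$ and $\hat f$ lie in the Wiener amalgam space. If $f$ has polynomial decay, or if $f^{(b)}$ is a finite measure for some $b\ge2$, then the corresponding error bounds of \cite{PT} are attained up to a factor $1+\eps$ in $\OO(LP+K)$ operations (Theorem~\ref{thm:cont}). For decay exponents $a,b>1$ of $f$ and $\hat f$, the deterministic complexity of computing $K$ values of $\hat f$ with error $\eta$ is $\Theta(\eta^{-1/(a-1)-1/b}+K)$ (Corollary~\ref{cor:opt}).
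\end{enumerate}

By one \emph{operation} we mean an exact arithmetic operation or comparison of real numbers, a square root, an evaluation of $e(\cdot)$, or an operation on an array index of logarithmic length. The latter includes locating a point in an equispaced grid. We never store several data values in one number. Throughout, $0<\eps\le\frac12$.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:dft} treats the DFT and Section~\ref{sec:nfft} nonequispaced nodes. In Section~\ref{sec:cont} we return to the continuous Fourier transform.

\section{Literature review}\label{sec:lit}

\subsection{Discretization of the Fourier integral}

Euclidean error bounds for \eqref{eq:sPL} are proved in \cite{EGK} and uniform ones in \cite{PT}. Nonequispaced samples are studied in \cite{PW}, and cosine and sine transforms in \cite{PPT}. We keep the discretization of \cite{PT} and change its evaluation. Our starting point is \cite[Remark~3.12]{PT}: under polynomial decay, the maximum of the truncation error can exceed its quadratic mean by the factor $\sqrt{LP}$. This suggests that most samples contribute more than the uniform error level at only a few frequencies.

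\subsection{Fast algorithms}

The exact DFT can be computed in $\OO(N(\log N)^{1-10^{-13}})$ operations by a recent algorithm with unrestricted coefficients \cite{OAI}. For linear algorithms with bounded coefficients, the order $N\log N$ of the FFT is optimal \cite{Mo}. Pruned FFTs \cite{Ma,SB} are faster when few inputs are nonzero or few prescribed outputs are wanted. Sparse FFTs, randomized \cite{HIKP} or deterministic \cite{LN}, find a given number of dominant outputs. In \eqref{eq:nfft} the number of significant inputs and outputs is not restricted.

The closest general bound known to us follows from a standard argument. Draw $\OO(\eps^{-2}\log N)$ indices with probabilities $|c_j|/\|c\|_1$, form the unbiased estimator of $c$, and apply a pruned FFT. By Hoeffding's inequality, the error is at most $\eps\|c\|_1$ with high probability. The cost is $\OO(N\log(1/\eps)+N\log\log N)$. Logarithmic factors can also be saved by packing many short numbers into one word or table key, see \cite{Al} for finite fields. We do not use this device.

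\subsection{What is new in this paper}

We know of no earlier algorithm which achieves \eqref{eq:nfft} for all inputs at a cost per point independent of $N$; see Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Algorithms for the DFT of an arbitrary vector $c\in\C^N$.}\label{tab}
\begin{tabular}{lll}
\hline
method & maximum error & order of the cost\\
\hline
FFT & $0$ & $N\log N$\\
\cite{OAI} & $0$ & $N(\log N)^{1-10^{-13}}$\\
random sampling & $\eps\|c\|_1$ with high probability & $N\log(1/\eps)+N\log\log N$\\
this paper & $\eps\|c\|_1$ & $N\log(1/\eps)$\\
\hline
\end{tabular}
\end{table}

Several ingredients are known. Discarding classes of frequencies with small energy goes back to \cite{GL,KM}. Using pairs of indices in the same residue class to shorten a transform is familiar from learning noisy parities \cite{BKW,LF}. Lemma~\ref{lem:thin} is a greedy form of Maurey's empirical method \cite{Pi,DGDS}. Section~\ref{sec:nfft} uses local interpolation as in \cite{Bo}, moment recursions as in \cite{GR}, and a level-dependent accuracy in the spirit of \cite{Sa}.

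The new step is the proof of Theorem~\ref{thm:sparse}. We replace a vector by a sparser one with nearly the same transform at almost all frequencies, and we locate the remaining frequencies without computing either transform. If the sparsity exceeds a power of $\log N$, randomized sparse FFTs give a saving of a similar kind. Theorem~\ref{thm:sparse} is deterministic and contains no factor $\log N$.

\section{The discrete Fourier transform in linear time}\label{sec:dft}

In this section all lengths are powers of two, and vectors in $\C^N$ are indexed by $\Z_N$. We put
\[
\hat c(\xi):=\sum_{j\in\Z_N}c_j\,e(j\xi/N),\qquad
\|c\|_p:=\Big(\sum_j|c_j|^p\Big)^{1/p},\qquad
\|y\|_{L^q}:=\Big(\frac1N\sum_\xi|y(\xi)|^q\Big)^{1/q},
\]
with the maximum norm for $q=\infty$. Then $\|\hat c\|_{L^2}=\|c\|_2$. For $1\le p\le2$ and $1/p+1/q=1$, the Hausdorff--Young inequality reads $\|\hat c\|_{L^q}\le\|c\|_p$, with equality for unit vectors.

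Let $\varphi\ge1$ be a nondecreasing function such that an exact DFT of length $M$ costs $\OO(M\varphi(M))$ operations. The FFT gives $\varphi(M)=\log_2(2M)$.

\subsection{Pruned transforms}

Let $N=BN'$. For $0\le\omega<N'$ we define the \emph{folded vector} $\Phi_\omega c\in\C^B$ by
\[
(\Phi_\omega c)_r:=\sum_{j\equiv r\ (\mathrm{mod}\ B)}c_j\,e(j\omega/N),\qquad 0\le r<B.
\]
Its DFT of length $B$ is the restriction of $\hat c$ to a residue class:
\begin{equation}\label{eq:fold}
\widehat{\Phi_\omega c}(\eta)=\hat c(\omega+N'\eta),\qquad\eta\in\Z_B.
\end{equation}
If $c$ is given by a list of $k$ entries, then forming $\Phi_\omega c$ costs $\OO(k+B)$ operations.

\begin{lemma}\label{lem:in}
Let $M$ be a power of two, and let $c\in\C^N$ be given as a sum of at most $M$ multiples of unit vectors. Then $\hat c$ can be computed in $\OO(M+N\varphi(M))$ operations.
\end{lemma}

\begin{proof}
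If $M>N$, assemble $c$ and apply an exact DFT. Otherwise use \eqref{eq:fold} with $B=M$ for each of the $N/M$ values of $\omega$.
\end{proof}

\begin{lemma}\label{lem:out}
Let $w\in\C^N$, $\tau>0$ and $\kappa:=N\|w\|_2^2/\tau^2$. Let $M$ be the least power of two with $M\ge2\kappa+2$. Then all pairs $(\xi,\hat w(\xi))$ with $|\hat w(\xi)|>\tau$ can be computed in $\OO(N\varphi(M))$ operations. In particular, $\OO(N(1+\kappa))$ operations suffice.
\end{lemma}

\begin{proof}
If $N\le M$, apply an exact DFT. Otherwise put $B=N/M$. Since
\[
(\Phi_\omega w)_r=e(r\omega/N)\sum_{l=0}^{M-1}w_{r+lB}\,e(l\omega/M),
\]
all $M$ folded vectors are obtained from $B$ transforms of length $M$, at the cost $\OO(N\varphi(M))$. By \eqref{eq:fold}, the number $B\|\Phi_\omega w\|_2^2$ is the sum of $|\hat w|^2$ over the class of $\omega$. Discard the vectors for which this number is at most $\tau^2$, and treat the others recursively with the same $M$ and $\tau$. No frequency with $|\hat w(\xi)|>\tau$ is lost.

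The vectors at depth $i\ge1$ belong to disjoint residue classes, and $\sum_\xi|\hat w(\xi)|^2=\kappa\tau^2$. Hence at most $\kappa\le M/2$ of them are kept. Their total length is at most $(M/2)NM^{-i}\le2^{-i}N$, and summation over $i$ gives the first bound. The second follows with $\varphi(M)=\log_2(2M)$.
\end{proof}

\subsection{Deterministic thinning}

The next lemma reduces the support of a short vector by a factor $R$. The transform of the error has size $\sqrt{RQ}$ in $L^4$, as it would for a random selection.

\begin{lemma}\label{lem:thin}
Let $R,Q\in\N$, where $R$ divides $Q$. Let $w\in\C^N$ have $\nu\le Q$ nonzero entries, all of modulus at most $1$. In $\OO(\nu Q^2\log(2Q))$ operations one can compute a vector $w'$, supported on at most $Q/R$ points of the support of $w$, such that
\[
\|w'\|_2^2\le R\nu,\qquad\|\hat w-\widehat{w'}\|_{L^4}^2\le20RQ.
\]
\end{lemma}

\begin{proof}
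Split the support into at most $Q/R$ blocks of at most $R$ indices. In each block $I$ we shall choose one index $j$, put $w'_j:=|I|\,w_j$, and set the other entries to zero. Then $\|w'\|_2^2\le\sum_I|I|^2\le R\nu$.

We treat the blocks one after another. Let $h$ be the DFT of the error made in the previous blocks. The choice $j\in I$ adds to $h$ the function
\[
Z_j(\xi):=\sum_{i\in I}w_i\,e(i\xi/N)-|I|\,w_j\,e(j\xi/N).
\]
We have $|Z_j|\le\beta:=2R$ and $\sum_{j\in I}Z_j=0$. Write $|h+Z_j|^2=|h|^2+Y_j$ with $Y_j=2\operatorname{Re}(\bar hZ_j)+|Z_j|^2$. The mean of $Y_j$ over $j\in I$ is at most $\beta^2$, and $Y_j^2\le8\beta^2|h|^2+2\beta^4$. Therefore
\[
\frac1{|I|}\sum_{j\in I}|h+Z_j|^4\le|h|^4+10\beta^2|h|^2+2\beta^4.
\]
Average over $\xi$ and use $\|h\|_{L^2}\le\|h\|_{L^4}$. It follows that an index $j$ which minimizes $\|h+Z_j\|_{L^4}$ satisfies
\[
\|h+Z_j\|_{L^4}^2\le\|h\|_{L^4}^2+5\beta^2.
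\]
We choose such an index. After at most $Q/R$ blocks, the squared norm is at most $20RQ$.

There are $\nu$ candidates in total. For each of them, $h+Z_j=\hat z$ with a vector $z$ having at most $Q$ nonzero entries, and $\|\hat z\|_{L^4}^4=\|z*z\|_2^2$. This cyclic convolution is found by sorting at most $Q^2$ sums of indices.
\end{proof}

\subsection{Bounded vectors of intermediate sparsity}

A bounded vector with $k$ nonzero entries can have $N/k$ Fourier coefficients of size $k$, as the indicator of a subgroup shows. Even if their positions are known, direct evaluation costs $N$ operations. A general vector consists of $\log N$ such layers, so we need a saving in each of them.

\begin{theorem}\label{thm:sparse}
Let $N,k,u$ be powers of two with $u\ge2$ and $u^{24}\le\min\{k,N/k\}$. Let $c\in\C^N$ be given by a list of at most $k$ nonzero entries, all of modulus at most $1$. In $\OO(N/u)$ operations one can compute the list of nonzero entries of a vector $y$ with
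\begin{equation}\label{eq:sparse}
|\hat c(\xi)-y(\xi)|\le\min\{3k/u,\ |\hat c(\xi)|\},\qquad\xi\in\Z_N.
\end{equation}
\end{theorem}

\begin{proof}
Put
\[
\tau:=k/u,\qquad R:=u^3,\qquad Q:=u^{11},\qquad B:=k/Q,\qquad N':=N/B=NQ/k.
\]

\emph{Step 1: Grouping and thinning.} Distribute the support of $c$ into residue classes modulo $B$. Split each class into groups of $Q$ indices and at most one smaller group. This takes $\OO(k)$ operations and gives at most $k/Q+B=2B$ groups. Let $c_g$ be the restriction of $c$ to the group $g$, and let $c_g'$ be its thinning from Lemma~\ref{lem:thin}. Put $z_g:=c_g-c_g'$ and $c':=\sum_gc_g'$. Then $c'$ has at most $2k/R$ nonzero entries, and $\|c'\|_2^2\le Rk$. The cost is $\OO(kQ^2\log Q)=\OO(ku^{23})=\OO(N/u)$.

\emph{Step 2: Two majorants.} Define
\[
E(\xi):=\sum_g|\hat c_g(\xi)|^2,\qquad D(\xi):=\sum_g|\hat z_g(\xi)|^2.
\]
The Cauchy--Schwarz inequality gives
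\begin{equation}\label{eq:CS}
|\hat c(\xi)|^2\le2B\,E(\xi),\qquad|\hat c(\xi)-\widehat{c'}(\xi)|^2\le2B\,D(\xi).
\end{equation}
Two indices of the same group differ by a multiple of $B$. Hence
\[
E(\xi)=\sum_g\sum_{i,j\in g}c_i\bar c_j\,e\Big(\frac{i-j}B\cdot\frac\xi{N'}\Big)
\]
has period $N'$, and it is the DFT of length $N'$ of a sum of at most $kQ$ multiples of unit vectors. The same is true for $D$. By Lemma~\ref{lem:in}, both functions are computed in $\OO(kQ+N'\log(kQ))$ operations. This is $\OO(N/u)$, because $kQ\le N/u$, $Q\le k$ and $N'=(N/u)\,u^{12}/k\le(N/u)\,k^{-1/2}$.

\emph{Step 3: Classification.} We call $\omega\in\{0,\dots,N'-1\}$ \emph{active} if $2BE(\omega)>\tau^2$. An active $\omega$ is \emph{exceptional} if $2BD(\omega)>\tau^2$, and \emph{regular} otherwise.

The mean of $E$ is $\|c\|_2^2\le k$. So the number of active $\omega$ is at most
\begin{equation}\label{eq:active}
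N'\,\frac{2Bk}{\tau^2}=\frac{2Nu^2}k.
\end{equation}
For $D$ we control the second moment. By Lemma~\ref{lem:thin},
\[
\|D\|_{L^2}\le\sum_g\|\hat z_g\|_{L^4}^2\le2B\cdot20RQ=40Rk.
\]
So the number of exceptional $\omega$ is at most
\begin{equation}\label{eq:exc}
N'\Big(\frac{2B\cdot40Rk}{\tau^2}\Big)^2=\frac{NQ}k\Big(\frac{80Ru^2}Q\Big)^2=\frac{6400\,N}{ku}.
\end{equation}

\emph{Step 4: Evaluation.} Form $w_\omega:=\Phi_\omega c'$ for regular $\omega$, at the cost $\OO(k/R)$ each. Form $w_\omega:=\Phi_\omega c$ for exceptional $\omega$, at the cost $\OO(k)$ each. By \eqref{eq:active} and \eqref{eq:exc}, both totals are $\OO(N/u)$.

Apply Lemma~\ref{lem:out} with threshold $2\tau$ to each $w_\omega\in\C^B$. Put $y(\omega+N'\eta):=\hat w_\omega(\eta)$ whenever $|\hat w_\omega(\eta)|>2\tau$, and let $y$ vanish elsewhere. By \eqref{eq:fold}, the parameters $\kappa_\omega$ of that lemma satisfy
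\[
\sum_\omega\kappa_\omega\le\frac{N(\|c\|_2^2+\|c'\|_2^2)}{\tau^2}\le\frac{2Nu^5}k.
\]
Together with \eqref{eq:active}, this bounds the cost by $\OO(B\sum_\omega(1+\kappa_\omega))=\OO(N/u^6)$.

\emph{Step 5: The error.} Let $\xi=\omega+N'\eta$. If $\omega$ is not active, then $y(\xi)=0$, and $|\hat c(\xi)|\le\tau$ by \eqref{eq:CS}. If $\omega$ is active, then $|\hat w_\omega(\eta)-\hat c(\xi)|\le\tau$ by \eqref{eq:fold} and \eqref{eq:CS}. In the case $|\hat w_\omega(\eta)|>2\tau$, the error is at most $\tau<|\hat c(\xi)|$. In the other case, $y(\xi)=0$ and $|\hat c(\xi)|\le3\tau$. Thus \eqref{eq:sparse} holds for all $\xi$.
\end{proof}

\subsection{The resulting algorithm}

We rank the entries of $c$ by decreasing modulus, breaking ties by the index. Let $a_k$ be the modulus of the entry of rank $k$. Clearly
\begin{equation}\label{eq:rank}
a_k\le k^{-1/p}\|c\|_p.
\end{equation}

\begin{alg}[Approximate DFT]\label{alg}\mbox{}

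\noindent\textbf{Input:} $c\in\C^N$, where $N$ is a power of two; accuracy parameter $m\in\N$.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Put $M:=2^{24m}$. If $N\le M^2$, return the exact DFT. Otherwise put $k_0:=N/M$.
\item \emph{Splitting.} Write $c=c^{\rm large}+\sum_kc^{(k)}+c^{\rm small}$, where $k=M,2M,4M,\dots,k_0/2$. Here $c^{\rm large}$ contains the entries of rank at most $M$, the layer $c^{(k)}$ those of rank $k+1,\dots,2k$, and $c^{\rm small}$ those of rank greater than $k_0$. Parts which vanish are skipped.
\item \emph{Large entries.} Transform $c^{\rm large}$ exactly by Lemma~\ref{lem:in}.
\item \emph{Layers.} Let $u_k$ be the largest power of two with $u_k^{24}\le\min\{k,N/k\}$. Apply Theorem~\ref{thm:sparse} with $u=u_k$ to $c^{(k)}/a_k$, and multiply the result by $a_k$.
\item \emph{Small entries.} Apply Lemma~\ref{lem:out} to $c^{\rm small}$ with $\tau:=2^{-m}\sqrt{k_0}\,\|c^{\rm small}\|_2$. Replace the Fourier coefficients which are not returned by zero.
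\end{enumerate}
\textbf{Output:} the sum $y\in\C^N$ of the results of steps 3--5.
\end{alg}

\begin{theorem}\label{thm:main}
Let $N$ be a power of two and $c\in\C^N$. Algorithm~\ref{alg} uses $\OO(N\varphi(2^{48m}))$ operations, which is $\OO(mN)$ if the FFT is used for the exact transforms. For all $1\le p<2$, its output satisfies
\begin{equation}\label{eq:main}
\|\hat c-y\|_{L^q}\le\frac{300}\theta\,2^{-m\theta}\,\|c\|_p,\qquad\frac1p+\frac1q=1,\quad\theta:=\frac2p-1.
\end{equation}
In particular, $\max_\xi|\hat c(\xi)-y(\xi)|\le\eps\|c\|_1$ is achieved in $\OO(N\log(1/\eps))$ operations, with an absolute constant. The bound $\|\hat c-y\|_{L^q}\le\eps\|c\|_p$ is achieved in $\OO(N\theta^{-1}\log(1/(\theta\eps)))$ operations.
\end{theorem}

\begin{proof}
We may assume $N>M^2$. An element of given rank can be selected deterministically in linear time \cite{BFPRT}. We select the $k_0$ largest entries, among these the $k_0/2$ largest, and so on. Thus step 2 costs $\OO(N)$. Step 3 costs $\OO(N\varphi(M))$. In step 5 we have $\kappa=4^mM=2^{26m}$, so its cost is $\OO(N\varphi(2^{48m}))$.

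Each $u_k$ has the form $2^l$ with $l\ge m$, and each $l$ occurs for at most $48$ values of $k$. Hence step 4 costs $\OO(\sum_kN/u_k)=\OO(2^{-m}N)$. This also bounds the total length of the lists which step 4 adds to $y$.

For the error we use the inequality
\begin{equation}\label{eq:holder}
\|r\|_{L^q}\le\|r\|_{L^\infty}^\theta\,\|r\|_{L^2}^{1-\theta},
\end{equation}
which holds because $\theta=1-2/q$. By \eqref{eq:sparse}, the error $r_k$ of the layer $c^{(k)}$ satisfies $\|r_k\|_{L^\infty}\le3a_kk/u_k$ and $\|r_k\|_{L^2}\le\|c^{(k)}\|_2\le a_k\sqrt k$. Since $(1+\theta)/2=1/p$, we obtain from \eqref{eq:holder} and \eqref{eq:rank}
\[
\|r_k\|_{L^q}\le3u_k^{-\theta}a_kk^{1/p}\le3u_k^{-\theta}\|c\|_p.
\]
Using $1-2^{-\theta}\ge\theta/2$, we get
\[
\sum_k\|r_k\|_{L^q}\le144\sum_{l\ge m}2^{-l\theta}\,\|c\|_p\le\frac{288}\theta\,2^{-m\theta}\|c\|_p.
\]
The error $r$ of step 5 satisfies $\|r\|_{L^\infty}\le\tau$ and $\|r\|_{L^2}\le\|c^{\rm small}\|_2$. By \eqref{eq:rank},
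\[
\|c^{\rm small}\|_2^2\le a_{k_0}^{2-p}\|c\|_p^p\le k_0^{-\theta}\|c\|_p^2.
\]
So \eqref{eq:holder} yields $\|r\|_{L^q}\le2^{-m\theta}k_0^{\theta/2}\|c^{\rm small}\|_2\le2^{-m\theta}\|c\|_p$, and \eqref{eq:main} follows. For the last assertions take $m=\lceil\theta^{-1}\log_2(300/(\theta\eps))\rceil$.
\end{proof}

\begin{remark}
For $p=1$, Theorem~\ref{thm:main} bounds the cost per entry by that of an exact DFT of length $\OO(\eps^{-48})$, however large $N$ is. With the algorithm of \cite{OAI} the total cost becomes $\OO(N(\log(1/\eps))^{1-10^{-13}})$. Conversely, the choice $\eps=\eps'/\sqrt N$ gives the DFT with relative Euclidean error $\eps'$. A better dependence on $\eps$, uniformly in $N$, would therefore give a faster DFT with polynomially small Euclidean error.
\end{remark}

\subsection{A lower bound for linear algorithms}

A \emph{linear algorithm with coefficients bounded by} $\Gamma\ge1$ starts from the entries of $c$. In each step it forms $\alpha z_1+\beta z_2$ from two available quantities $z_1,z_2$, where $|\alpha|,|\beta|\le\Gamma$. The steps do not depend on $c$. J.~Morgenstern \cite{Mo} showed that after $T$ steps all minors of the computed matrix have modulus at most $(2\Gamma)^T$. A singular value argument as in \cite{Ch} extends his lower bound to our setting.

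\begin{theorem}\label{thm:linear}
Let $N\ge2$ be a power of two, $1\le p\le2$ and $1/p+1/q=1$. Suppose that a linear algorithm with coefficients bounded by $\Gamma$ computes $Ac$ in $T$ steps, and that $\|Ac-\hat c\|_{L^q}\le\frac12\|c\|_p$ for all $c\in\C^N$. Then $T\ge\frac N4\log_{2\Gamma}(N/256)$.
\end{theorem}

\begin{proof}
Let $F$ be the Fourier matrix. Testing with unit vectors shows that the squared Frobenius norm of $F-A$ is at most $N^2/4$. So its singular values satisfy $\sigma_{N/2+1}(F-A)\le\sqrt{N/2}$. All singular values of $F$ equal $\sqrt N$, and Weyl's inequality gives $\sigma_{N/2}(A)\ge\sqrt N/4$. By the Cauchy--Binet formula, the squared moduli of the minors of $A$ of order $N/2$ sum to at least $(N/16)^{N/2}$. There are at most $4^N$ such minors, so one has modulus at least $(N/256)^{N/4}$.
\end{proof}

Algorithm~\ref{alg}, used with the FFT, avoids this bound only by branching. Once all decisions are made, the scaling by $a_k$ cancels, and $y$ arises from $c$ by additions and multiplications by roots of unity. The factor $|I|$ in Lemma~\ref{lem:thin} amounts to $|I|-1$ additions.

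\section{Nonequispaced nodes}\label{sec:nfft}

For a finitely supported sequence $c$ on $\Z$ we write $s_c(t):=\sum_jc_j\,e(jt)$.

\subsection{Local interpolation}

Let $r\ge2$, and let $\lambda_0,\dots,\lambda_{r-1}$ be the Lagrange polynomials for the nodes $0,\dots,r-1$. Their values at a point can be computed in $\OO(r)$ operations from partial products. For $0\le s\le1$, $l\in\Z$, $h>0$ and $\alpha\in\R$ we have
\begin{equation}\label{eq:interp}
\sum_i|\lambda_i(s)|\le2^r,\qquad
\Big|e\big(\alpha h(l+s)\big)-\sum_i\lambda_i(s)\,e\big(\alpha h(l+i)\big)\Big|\le(2\pi|\alpha|h)^r.
\end{equation}
Indeed, $|s-i|\le\max\{1,i\}$ gives $|\lambda_i(s)|\le\binom{r-1}i$ and $\prod_i|s-i|\le r!$. The $r$-th divided differences of $s\mapsto e(\alpha h(l+s))$ have modulus at most $(2\pi|\alpha|h)^r/r!$.

\begin{lemma}\label{lem:table}
Let $D,\sigma\ge1$, let $c$ be supported in $|j|\le D$, and let $n\ge16\sigma D$ be a power of two. In $\OO(nr\log(4\sigma))$ operations one can construct a $1$-periodic function $S$, which is a polynomial of degree less than $r$ on each interval $[l/n,(l+1)/n)$, such that
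\[
\sup_t|s_c(t)-S(t)|\le2(2\sigma)^{-r}\|c\|_1.
\]
Each value of $S$ then costs $\OO(r)$ operations.
\end{lemma}

\begin{proof}
The values $s_c(l/n)$ form a DFT of length $n$. By Theorem~\ref{thm:main} we compute approximations $y_l$ with error at most $(4\sigma)^{-r}\|c\|_1$. Put $S((l+s)/n):=\sum_i\lambda_i(s)y_{l+i}$ for $0\le s<1$. Since $2\pi D/n\le1/(2\sigma)$, the claim follows from \eqref{eq:interp}.
\end{proof}

We also need the transposed operation. Let coefficients $c_j$, points $|x_j|\le X$ and a step $H>0$ be given. For each $j$ write $x_j/H=l+s$ with $l\in\Z$, $0\le s<1$, and add $\lambda_i(s)c_j$ to position $l+i$ for $0\le i<r$. The resulting sequence $c^H$ is supported in $|l|\le X/H+r$. By \eqref{eq:interp},
\begin{equation}\label{eq:spread}
\|c^H\|_1\le2^r\|c\|_1,\qquad\Big|\sum_jc_j\,e(x_jt)-s_{c^H}(Ht)\Big|\le(2\pi|t|H)^r\|c\|_1.
\end{equation}

\subsection{The NFFT in linear time}

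\begin{theorem}\label{thm:nfft}
Let $N,J,K\in\N$. For arbitrary $c\in\C^J$ and real $|x_j|\le N$, $|t_k|\le\frac12$, values $y_1,\dots,y_K$ satisfying \eqref{eq:nfft} can be computed deterministically in $\OO((N+J+K)\log(1/\eps))$ operations.
\end{theorem}

\begin{proof}
Let $r:=\lceil\log_2(3/\eps)\rceil$. If $J<r$, direct summation costs $\OO(Kr)$. Otherwise form $c^H$ with $H=1/8$. Apply Lemma~\ref{lem:table} to $c^H$ with $D=8N+r$, $\sigma=1$, the least admissible $n$, and $2r$ in place of $r$. Put $y_k:=S(t_k/8)$. By \eqref{eq:spread}, the error is at most $(2^{-r}+2\cdot2^{-2r}2^r)\|c\|_1\le\eps\|c\|_1$. The cost is $\OO(Jr+(N+r)r+Kr)$, and $r\le J$.
\end{proof}

\begin{remark}
In fixed dimension $d$, a trigonometric polynomial of degree $N$ in each variable can be evaluated at $K$ nodes with error $\eps\|c\|_1$ in $\OO(N^d\log(1/\eps)+K\log^d(1/\eps))$ operations. Choose as the $i$-th grid size the least power of the $i$-th prime which is at least $16N$. By the Chinese remainder theorem, the grid values form one univariate DFT of length $\OO(N^d)$. Compute it by Theorem~\ref{thm:nfft}, and use \eqref{eq:interp} in each variable.
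\end{remark}

\subsection{Graded accuracy}

Under decay or smoothness conditions, high relative accuracy is needed only for a small part of the data. For $N\in2\N$, $\nu\in\N$ and a sequence $c$ supported in $[N]$, we put
\[
A_\nu(c):=\sum_j\Big(\frac{|j|+1}N\Big)^\nu|c_j|,\qquad V_\nu(c):=\|\Delta^\nu c\|_1,
\]
where $(\Delta c)_j:=c_j-c_{j-1}$ for $j\in\Z$. Each of these quantities can be of order $N^{-\nu}\|c\|_1$.

\begin{theorem}\label{thm:graded}
Let $\nu\in\N$ and $\eps$ be fixed. For $c$ supported in $[N]$ and nodes $|t_k|\le\frac12$, $k=1,\dots,K$, the values $s_c(t_k)$ can be computed in $\OO(N+K)$ operations
\begin{enumerate}[label=\textup{(\roman*)}]
\item with error at most $\eps A_\nu(c)$, and also
\item with error at most $\eps V_\nu(c)$.
\end{enumerate}
The implied constants depend only on $\nu$ and $\eps$.
\end{theorem}

\begin{proof}
Put $r:=2\nu+\lceil\log_2(2/\eps)\rceil$, which is a constant. In Lemma~\ref{lem:table} we always take the least admissible $n$.

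(i) For $0\le i\le\log_2N$, let $c^{[i]}$ be the restriction of $c$ to the indices with $2^{-i-1}N<|j|+1\le2^{-i}N$. Then $\|c^{[i]}\|_1\le2^{(i+1)\nu}A_\nu(c^{[i]})$. Apply Lemma~\ref{lem:table} to $c^{[i]}$ with $D=2^{-i}N$ and $\sigma=2^{i/2}$. We obtain a function $S_i$ with $n_i=\OO(2^{-i/2}N)$ pieces, at the cost $\OO((i+1)n_i)$. Its error is at most
\[
2\cdot2^{-r-ri/2}\,2^{(i+1)\nu}A_\nu(c^{[i]})\le\eps A_\nu(c^{[i]}).
\]
The costs sum to $\OO(N)$, and the errors sum to at most $\eps A_\nu(c)$.

The partitions are nested. We add the $S_i$ from the coarsest to the finest, each time expanding the current sum on the finer intervals. This costs $\OO(\sum_in_i)=\OO(N)$. The result is one piecewise polynomial, and each of its values costs $\OO(1)$.

(ii) Let $i_0:=\lceil\log_2N\rceil$, and let $w$ be any sequence supported in $|j|\le N+\nu$. We first construct, in $\OO(N)$ operations altogether, functions $G_0,\dots,G_{i_0}$ which can be evaluated in $\OO(1)$ operations and satisfy
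\begin{equation}\label{eq:zones}
|s_w(t)-G_i(t)|\le\eps\,2^{-i\nu}\|w\|_1,\qquad|t|\le2^{-i-1}.
\end{equation}
Put $H_i:=2^{\lfloor i/2\rfloor}/8$, and form $w^{H_i}$ for the points $x_j=j$. Each entry of $w^H$ is a linear combination of $\OO(1)$ of the moments
\[
\sum_{lH\le j<(l+1)H}(j/H-l)^\mu\,w_j,\qquad l\in\Z,\quad0\le\mu<r.
\]
The moments for $H=1/8$ cost $\OO(N)$. By the binomial formula, those for $2H$ follow from those for $H$ in $\OO(N/H)$ operations. So all $w^{H_i}$ together cost $\OO(N)$.

Apply Lemma~\ref{lem:table} to $w^{H_i}$ with $D=(N+\nu)/H_i+r=\OO(2^{-i/2}N)$, $\sigma=2^{i/4}$, and $2r$ in place of $r$. This gives a function $S_i$ at the cost $\OO((i+1)2^{-i/4}N)$, and these costs sum to $\OO(N)$. Put $G_i(t):=S_i(H_it)$. For $|t|\le2^{-i-1}$ we have $2\pi|t|H_i\le2^{-1-i/2}$. By \eqref{eq:spread}, the error of $G_i$ is at most
\[
\big(2^{-r-ri/2}+2\cdot2^{-2r-ri/2}\,2^r\big)\|w\|_1=3\cdot2^{-r-ri/2}\|w\|_1.
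\]
This proves \eqref{eq:zones}.

Given a node $t$, let $i\le i_0$ be maximal with $|t|\le2^{-i-1}$. It can be read from a table of size $\OO(N)$, indexed by $\lceil2^{i_0+1}|t|\rceil$.

If $i<i_0$, we use $w=\Delta^\nu c$. Then $s_w(t)=(1-e(t))^\nu s_c(t)$ and $|1-e(t)|\ge4|t|>2^{-i}$. Hence $G_i(t)/(1-e(t))^\nu$ approximates $s_c(t)$ with error at most $\eps V_\nu(c)$.

If $i=i_0$, we use $w=c$, and the error is at most $\eps N^{-\nu}\|c\|_1$. On $[N]$, the sequence $c$ arises from $\Delta^\nu c$ by $\nu$ partial summations, each of which has norm at most $N$ on $\ell^1$. So $\|c\|_1\le N^\nu V_\nu(c)$, and the claim follows.
\end{proof}

\section{Computational cost of the continuous Fourier transform}\label{sec:cont}

Let $W$ be the Wiener amalgam space of all continuous $f:\R\to\C$ with $\sum_{k\in\Z}\max_{[k,k+1]}|f|<\infty$. The decay rate of \cite{PT} is
\[
\delta(f,L):=\max_{|x|\le L/2}\sum_{k\ne0}|f(x+kL)|.
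\]
For $f,\hat f\in W$ and $L,P\in2\N$, it is proved in \cite[Theorem~3.5]{PT} that
\begin{equation}\label{eq:PT}
\max_{|v|\le P/2}|\hat f(v)-s_{P,L}(v)|\le\delta(\hat f,P)+L\,\delta(f,L).
\end{equation}
If $|f(x)|\le\gamma|x|^{-a}$ with $a>1$, then, as in \cite[Lemma~3.9]{PT},
\begin{equation}\label{eq:delta}
\delta(f,L)\le\gamma\,C_aL^{-a},\qquad C_a:=2\sum_{k\ge1}(k-\tfrac12)^{-a}=2(2^a-1)\zeta(a).
\end{equation}

\begin{theorem}\label{thm:cont}
Let $f,\hat f\in W$, $L,P\in2\N$ and $v_1,\dots,v_K\in[-P/2,P/2]$. In each of the following cases, values $y_k$ with the stated error can be computed deterministically from the samples $f(j/P)$, $j\in[LP]$, in $\OO(LP+K)$ operations.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $|f(x)|\le\gamma(1+|x|)^{-a}$ with $a>1$, then
\[
\max_k|\hat f(v_k)-y_k|\le\delta(\hat f,P)+(1+\eps)\,\gamma\,C_aL^{1-a}.
\]
\item If $b\ge2$ is an integer and the distributional derivative $f^{(b)}$ is a measure of total variation $V<\infty$, then
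\[
\max_k|\hat f(v_k)-y_k|\le(1+\eps)\big(V\,C_b\,(2\pi P)^{-b}+L\,\delta(f,L)\big).
\]
\end{enumerate}
The implied constant depends only on $\eps$ and on $a$ or $b$, respectively.
\end{theorem}

\begin{proof}
Put $N:=LP$, $c_j:=f(j/P)/P$ for $j\in[N]$, and $c_j:=0$ otherwise. Then $s_{P,L}(v)=s_c(v/P)$.

(i) Let $\nu:=\lceil a\rceil$. For $j\in[N]$ we have $(|j|+1)/N\le\min\{1,(1+|j|/P)/L\}$. Therefore
\[
A_\nu(c)\le\sum_{j\in[N]}\frac{(1+|j|/P)^a}{L^a}\,|c_j|\le\gamma L^{1-a}.
\]
Since $C_a\ge1$, the claim follows from Theorem~\ref{thm:graded}(i), \eqref{eq:PT} and \eqref{eq:delta}.

(ii) We have $|\hat f(v)|\le V(2\pi|v|)^{-b}$, so $\delta(\hat f,P)\le VC_b(2\pi P)^{-b}$. Let $\tilde c_j:=f(j/P)/P$ for all $j\in\Z$. With the cardinal B-spline $B_b$ of order $b$ on $[0,b]$ and the measure $\mu:=f^{(b)}$,
\[
(\Delta^b\tilde c)_j=P^{-b}\int_\R B_b(j-Px)\,\mathrm d\mu(x).
\]
The integer shifts of $B_b$ are nonnegative and sum to one. Hence $\|\Delta^b\tilde c\|_1\le VP^{-b}$. Grouping the indices outside $[N]$ modulo $N$ gives $\|\tilde c-c\|_1\le L\delta(f,L)$. Consequently
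\[
V_b(c)\le VP^{-b}+2^bL\,\delta(f,L).
\]
Now apply Theorem~\ref{thm:graded}(ii) with $\nu=b$ and $(2\pi)^{-b}\eps$ in place of $\eps$, and use \eqref{eq:PT}.
\end{proof}

\begin{example}
The test function $f(x)=\mathrm e^{-2\pi|x|}$ of \cite{EGK,PT} satisfies (ii) with $b=2$ and $V=8\pi$. For $L\ge\ln P$ the error is $\OO(P^{-2})$, and the cost is $\OO(LP+K)$. For any compactly supported $f$ satisfying (ii), a fixed $L$ gives $\delta(f,L)=0$. The error $\OO(P^{-b})$ then costs $\OO(P+K)$ operations.
\end{example}

\begin{corollary}\label{cor:opt}
Let $a,b>1$ be fixed, and consider all continuous $f$ with
\[
|f(x)|\le(1+|x|)^{-a},\qquad|\hat f(v)|\le(1+|v|)^{-b}.
\]
Count each sample of $f$ as one operation. Among all deterministic, possibly adaptive algorithms which compute $\hat f$ at $K$ given real nodes with error at most $\eta$, the least worst-case cost is
\[
\Theta\big(\eta^{-\frac1{a-1}-\frac1b}+K\big),\qquad\eta\to0.
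\]
\end{corollary}

\begin{proof}
For the upper bound, take even $L$ and $P$ which are, up to rounding, sufficiently large constant multiples of $\eta^{-1/(a-1)}$ and $\eta^{-1/b}$. Use Theorem~\ref{thm:cont}(i) and \eqref{eq:delta} for the nodes in $[-P/2,P/2]$, and return $0$ at the other nodes.

Writing the output costs $K$ operations. For the remaining part of the lower bound we use the usual bump construction, with the node $v_1=0$. Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$. Choose $\gamma>0$ with $\gamma|\psi|\le1$ and $\gamma|\hat\psi(v)|\le(1+|v|)^{-b}$. Let $L$ be the largest even integer with $L^{a-1}\le\gamma/(4\eta)$, and let $P$ be the largest even integer with $P^b\le L^{a-1}$. For small $\eta$, the product $LP$ has order $\eta^{-1/(a-1)-1/b}$.

Suppose that an algorithm takes at most $LP/2$ samples of the zero function. Then we can choose $LP/2$ intervals $(l/P,(l+1)/P)\subset[-L/2,L/2]$ without a sample. Summing over these $l$, put $g(x):=\gamma L^{-a}\sum_l\psi(Px-l)$. Since $1+L/2\le L$, we have $|g(x)|\le(1+|x|)^{-a}$. Moreover,
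\[
|\hat g(v)|\le L^{1-a}(1+|v|/P)^{-b}\le(1+|v|)^{-b},\qquad\hat g(0)=\tfrac12\gamma L^{1-a}\ge2\eta.
\]
The algorithm returns the same values for $g$ and $-g$, so its error is at least $2\eta$ for one of them.
\end{proof}

\section{Conclusion}

When the error is measured by $\eps\|c\|_1$, as is usual for the NFFT, the cost per point of a Fourier transform depends on the accuracy and not on the length. For the DFT of length $2^n$ this remains true in all Hausdorff--Young norms with $p<2$. Under the hypotheses of Theorem~\ref{thm:cont}, computing the continuous Fourier transform costs only a constant factor more than reading the samples and writing the values.

The results have three limitations. First, the constants are large: Algorithm~\ref{alg} differs from an exact DFT only for $N>2^{48m}$. We have not optimized this exponent, analysed rounding errors, or run experiments. Second, the estimate \eqref{eq:main} degenerates at $p=2$, and we do not know whether a fixed relative Euclidean accuracy can be reached in linear time. Third, Theorem~\ref{thm:cont} yields algebraic rates only. It does not give in linear time the exponentially small errors of \cite{PT} for functions such as the Gaussian.

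\end{document}
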